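\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{exa}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\la}{\lambda}
\newcommand{\ii}{\mathrm i}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{re}
\DeclareMathOperator{\im}{im}

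\title{Oblique residual bounds for Ritz values\\ and the spectral variation of symmetrizable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For two subspaces of equal dimension in acute position, the mixed type bound of Massey, Stojanoff and Z\'arate controls the change in the Ritz values of a self-adjoint matrix by products of singular values of residuals and secants of principal angles. We ask whether these products can be replaced by the singular values of the obliquely projected residuals. They can, up to a factor that depends only on the ratio $\kappa$ of the largest to the smallest cosine of the principal angles. The best factor for submajorization, over all dimensions, is $2\kappa/(1+\kappa)$ if $\kappa\le\kappa_*=21.26\ldots$, and it is $\frac2\pi\log\log\kappa+O(1)$ as $\kappa\to\infty$.

The same method sharpens the theorem of Bhatia, Kittaneh and Li on two diagonalizable matrices with real spectra whose eigenvector matrices have condition numbers at most $\kappa_1\le\kappa_2$. If $\kappa_2/\kappa_1\le\kappa_*$, the best constant valid for all sizes and all unitarily invariant norms is the harmonic mean of $\kappa_1$ and $\kappa_2$, in place of their geometric mean. For no larger ratio does this hold for all $\kappa_1$. For every ratio, the best constant differs from $\frac2\pi\kappa_1\log(2+\log(\kappa_2/\kappa_1))$ by at most $2\kappa_1$.
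\end{abstract}

\section{Introduction}

Let $A$ be a self-adjoint $d\times d$ matrix and let $X,Y$ be $d\times k$ isometries with ranges $\cX,\cY$. The Ritz values of $A$ on $\cX$ are the eigenvalues $\la(\rho(X))$ of $\rho(X)=X^*AX$, and $R_X=AX-X\rho(X)$ is the residual. Bounds of \emph{mixed type} estimate $|\la(\rho(X))-\la(\rho(Y))|$ by means of both the residuals and the principal angles $\Theta(\cX,\cY)$. Assume that all these angles are smaller than $\pi/2$. Then
\begin{equation}\label{eq:MSZ}
|\la(\rho(X))-\la(\rho(Y))|\prec_w\frac{s(P_\cX R_Y)+s(P_\cY R_X)}{\cos\Theta(\cX,\cY)}\,,
\end{equation}
where $s(\cdot)$ denotes singular values and $\prec_w$ denotes submajorization. This was proved for $k=1$ by Zhu, Argentati and Knyazev \cite{ZAK}, conjectured for all $k$ by Zhu and Knyazev \cite{ZK}, and proved in general by Massey, Stojanoff and Z\'arate \cite{MSZ}.

The right side of \eqref{eq:MSZ} pairs the largest singular value of a residual with the largest secant, even when the two come from unrelated directions. The case $k=1$ suggests a way to avoid this. If $Q$ is the oblique projection onto $\cY$ along $\cX^\perp$, then for $k=1$ the right side of \eqref{eq:MSZ} equals $\|QR_Y\|+\|Q^*R_X\|$. It is therefore natural to ask for which constants $\gamma$ we have
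\begin{equation}\label{eq:question}
|\la(\rho(X))-\la(\rho(Y))|\prec_w\gamma\,\big(s(QR_Y)+s(Q^*R_X)\big)\,.
\end{equation}
Here the product of singular values has become the singular values of a product. With $\gamma=1$ the relation \eqref{eq:question} would imply \eqref{eq:MSZ}.

Let $\kappa$ be the ratio of the largest to the smallest cosine of the principal angles. When one of the subspaces is invariant, an intermediate step in \cite{ZK} gives \eqref{eq:question} with $\gamma=\sqrt\kappa$. We show that the best constant, with or without invariance, satisfies
\[
\gamma(\kappa)=\frac{2\kappa}{1+\kappa}\quad\text{for }1\le\kappa\le\kappa_*=21.26\ldots,\qquad
\gamma(\kappa)=\frac2\pi\log\log\kappa+O(1)\quad\text{as }\kappa\to\infty\,.
\]
So \eqref{eq:question} fails for every universal constant, but it holds with a constant smaller than $2$ if no angle exceeds $87^\circ$. For $\kappa=10^{16}$ it holds with $\gamma=4.4$, where $\sqrt\kappa=10^8$.

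The factor $\sqrt\kappa$ comes from a classical perturbation theorem. Let $Z_1,Z_2$ be diagonalizable matrices with real spectra (\emph{symmetrizable} matrices), whose eigenvector matrices have condition numbers at most $\kappa_1\le\kappa_2$. Then
\begin{equation}\label{eq:BKL}
|\la(Z_1)-\la(Z_2)|\prec_w\sqrt{\kappa_1\kappa_2}\ s(Z_1-Z_2)\,.
\end{equation}
Bhatia, Davis and Kittaneh \cite{BDK} proved this with the constant $\kappa_1\kappa_2$. Lu \cite{Lu} obtained the square root for the spectral and Frobenius norms, and Bhatia, Kittaneh and Li \cite{BKL} obtained \eqref{eq:BKL}; see also \cite[Section VIII.3]{Bhatia}. To our knowledge, \eqref{eq:BKL} has remained the best dimension-free bound of this form. Our method improves it whenever $\kappa_1\ne\kappa_2$. If $\Gamma(\kappa_1,\kappa_2)$ denotes the best constant in \eqref{eq:BKL} over all matrix sizes, we prove that
\[
\Gamma(\kappa_1,\kappa_2)=\frac{2\kappa_1\kappa_2}{\kappa_1+\kappa_2}\quad\text{if }\ \frac{\kappa_2}{\kappa_1}\le\kappa_*\,,
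\]
that this formula fails for each larger ratio once $\kappa_1$ is large enough, and that for all $\kappa_1\le\kappa_2$
\[
-1\le\frac{\Gamma(\kappa_1,\kappa_2)}{\kappa_1}-\frac2\pi\log\Big(2+\log\frac{\kappa_2}{\kappa_1}\Big)\le2\,.
\]
Thus the better conditioned of the two matrices almost determines the constant. We do not find the exact values of $\gamma$ and $\Gamma$ for ratios beyond $\kappa_*$.

Several tools come from earlier work. The reduction to a positive definite intertwining matrix, followed by passing to real parts, is used in \cite{BDK,BKL,MSZ}. Fourier representations of Schur multipliers are a standard source of norm inequalities \cite{Kosaki}. Aleksandrov and Peller \cite[Theorems 4.2 and 4.4]{AP} showed that the multiplier $(x-y)/(x+y)$ on $[1,\kappa]^2$ has norm of order $\log\log\kappa$, and this is the source of the double logarithm here. One of our examples is a modification of a matrix of Kahan \cite{Kahan73,Kahan75}. The main new ingredients are a weighted factorization of the kernel $xy/(1+xy)$, which gives the exact constant, and a family of matrices built from Blaschke products, which gives the matching lower bounds.

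Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} has three parts. In Section \ref{sec:mixed} we prove \eqref{eq:question} and compare it with previous bounds. In Section \ref{sec:appl} we apply the method to diagonalizable matrices. In Section \ref{sec:opt} we determine the optimal constants to the extent described above. Two technical proofs are postponed to the Appendix (Section \ref{sec:app}), which also lists the known results that we use.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notation and terminology.} We write $\cM_k(\C)$ for the complex $k\times k$ matrices and $\cH(k)$ for the self-adjoint ones. For $N\in\cM_k(\C)$ we put $\re N=(N+N^*)/2$ and $\im N=(N-N^*)/2\ii$. The spectral, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The condition number of an invertible matrix $S$ is $\cond(S)=\|S\|\,\|S^{-1}\|$. The Hadamard product of $M$ and $N$ is $M\circ N$, and $P_\cX$ is the orthogonal projection onto $\cX$.

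A matrix $N$ with $k$ columns has singular values $s(N)\in\R^k$. A matrix $Z\in\cM_k(\C)$ with real spectrum has eigenvalues $\la(Z)\in\R^k$. Both vectors are in non-increasing order, with multiplicities. Operations on vectors act entry by entry, and logarithms are natural.

\begin{definition}
For $x,y\in\R^k$, we write $x\prec_w y$ if, for every $j\le k$, the sum of the $j$ largest entries of $x$ is at most the sum of the $j$ largest entries of $y$.
\end{definition}

\begin{rem}\label{rem:fan}
By Ky Fan's dominance theorem, $s(M)\prec_w c\,s(N)$ holds if and only if $\ui M\le c\,\ui N$ for every unitarily invariant norm $\ui\cdot$. Every such norm satisfies $\ui{ENF}\le\|E\|\,\ui N\,\|F\|$.
\end{rem}

\begin{definition}
For $\kappa\ge1$, let $\cD_k(\kappa)$ be the set of matrices $SCS^{-1}$ with $C\in\cH(k)$ and $\cond(S)\le\kappa$. Equivalently, these are the matrices with real spectrum that have an eigenvector matrix of condition number at most $\kappa$. In particular $\cD_k(1)=\cH(k)$.
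\end{definition}

\noindent{\bf Principal angles.} If the $d\times k$ isometries $X,Y$ have ranges $\cX,\cY$, the principal angles $\Theta_1\ge\dots\ge\Theta_k$ in $[0,\pi/2]$ are the angles whose cosines are the singular values of $Y^*X$. They form the vector $\Theta(\cX,\cY)$.

\section{Main results}\label{sec:main}

All the upper bounds of this section follow from one estimate for a Lyapunov equation. We first fix the objects involved.

\begin{setting}\label{set}
\begin{enumerate}
\item We fix $A\in\cH(d)$ and $d\times k$ isometries $X,Y$ with ranges $\cX,\cY$ such that $\Theta_1<\pi/2$. We put $\rho(X)=X^*AX$ and $R_X=AX-X\rho(X)$, and likewise for $Y$.
\item The matrix $Q=Y(X^*Y)^{-1}X^*$ is the projection onto $\cY$ along $\cX^\perp$, and $Q^*$ is the projection onto $\cX$ along $\cY^\perp$. We call $QR_Y$ and $Q^*R_X$ the \emph{oblique residuals}. We put
\[
\kappa(\cX,\cY)=\frac{\cos\Theta_k}{\cos\Theta_1}=\cond(Y^*X)\,.
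\]
\item The number $\kappa_*=21.26\ldots$ is the root larger than $1$ of $\kappa+\kappa^{-1}=10+8\sqrt2$. For $\kappa\ge1$ and $\omega=\kappa^{1/2}+\kappa^{-1/2}$ we have
\begin{equation}\label{eq:omega}
\kappa\le\kappa_*\iff\omega\le2+2\sqrt2\iff\omega^2-4\omega-4\le0\,.
\end{equation}
\item For $\kappa\ge1$ we put
\[
\ell(\kappa)=\frac2\pi\log(2+\log\kappa),\qquad
g(\kappa)=\begin{cases}2\kappa/(1+\kappa)&\text{if }\kappa\le\kappa_*\,,\\ \ell(\kappa)+2&\text{if }\kappa>\kappa_*\,.\end{cases}
\]
The function $g$ is non-decreasing, $g\le\ell+2$, and $g(\kappa)<\sqrt\kappa$ for $\kappa>1$.
\end{enumerate}
\end{setting}

\subsection{Mixed type bounds in terms of oblique residuals}\label{sec:mixed}

For a positive definite $T\in\cM_k(\C)$ and $N\in\cM_k(\C)$, let $\Psi_T(N)$ be the unique solution $W$ of $TW+WT=2NT$. In an orthonormal basis in which $T=\diag(t_1,\dots,t_k)$,
\begin{equation}\label{eq:Psi}
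\Psi_T(N)_{ij}=\frac{2t_j}{t_i+t_j}\,N_{ij}\,.
\end{equation}

\begin{theorem}\label{thm:key}
Let $1\le\kappa_1\le\kappa_2$. Let $T$ be positive definite and let $S$ be invertible, with $\cond(S)\le\kappa_1$ and $\cond(ST)\le\kappa_2$. Then for every $N\in\cM_k(\C)$,
\[
s\big(\Psi_T(S^{-1}NS)\big)\prec_w\kappa_1\,g(\kappa_2/\kappa_1)\,s(N)\,.
\]
\end{theorem}
\begin{proof}
The proof is in Section \ref{sec:app}.
\end{proof}

The map $\Psi_T$ enters through the following identity.

\begin{lemma}\label{lem:lyap}
Let $C,D\in\cH(k)$, let $T$ be positive definite, and suppose that $CT-TD=N_1T+TN_2$. Put $N=N_1+N_2^*$. Then $C-D=\re\Psi_T(N)$, and
\[
|\la(C)-\la(D)|\prec_w s(\Psi_T(N))\,.
\]
\end{lemma}
\begin{proof}
Adding the hypothesis to its adjoint gives $T(C-D)+(C-D)T=NT+TN^*$. Adding the equation that defines $\Psi_T(N)$ to its adjoint shows that $\re\Psi_T(N)$ solves the same equation as $C-D$. The solution is unique, so the two matrices agree. Now apply items 1 and 3 of Theorem \ref{thm:classical}.
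\end{proof}

\begin{theorem}\label{thm:two}
Let $C,D\in\cH(k)$, let $T$ be invertible, and suppose that $CT-TD=N_1T+TN_2$. Then
\[
|\la(C)-\la(D)|\prec_w g(\cond(T))\,\big(s(N_1)+s(N_2)\big)\,.
\]
\end{theorem}
\begin{proof}
Write $T=T_0U$ with $T_0$ positive definite and $U$ unitary. Then
\[
CT_0-T_0\,(UDU^*)=N_1T_0+T_0\,(UN_2U^*)\,,
\]
so we may assume that $T$ is positive definite. Apply Lemma \ref{lem:lyap}, and then Theorem \ref{thm:key} with $S=I$, $\kappa_1=1$ and $\kappa_2=\cond(T)$. Finally, $s(N_1+N_2^*)\prec_w s(N_1)+s(N_2)$.
\end{proof}

\begin{theorem}\label{thm:ritz}
In Setting \ref{set},
\begin{equation}\label{eq:ritz}
|\la(\rho(X))-\la(\rho(Y))|\prec_w g\big(\kappa(\cX,\cY)\big)\,\big(s(QR_Y)+s(Q^*R_X)\big)\,.
\end{equation}
\end{theorem}
\begin{proof}
Put $T=Y^*X$. We have $Y^*R_X=Y^*AX-T\rho(X)$ and $R_Y^*X=Y^*AX-\rho(Y)T$. Subtracting,
\begin{equation}\label{eq:split}
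\rho(Y)T-T\rho(X)=N_1T+TN_2\,,\qquad N_1=-R_Y^*XT^{-1},\quad N_2=T^{-1}Y^*R_X\,.
\end{equation}
Moreover $QR_Y=-YN_1^*$ and $Q^*R_X=XN_2$. Hence $s(N_1)=s(QR_Y)$ and $s(N_2)=s(Q^*R_X)$, and Theorem \ref{thm:two} applies.
\end{proof}

\begin{corollary}\label{cor:87}
In Setting \ref{set}, if $\Theta_1\le87^\circ$, then
\[
|\la(\rho(X))-\la(\rho(Y))|\prec_w\frac{s(QR_Y)+s(Q^*R_X)}{\cos^2(\Theta_1/2)}\,.
\]
If $\cX$ is $A$-invariant, the term $s(Q^*R_X)$ vanishes, here and in \eqref{eq:ritz}.
\end{corollary}
\begin{proof}
We have $\kappa(\cX,\cY)\le1/\cos\Theta_1<20<\kappa_*$ and $g(1/\cos\Theta_1)=2/(1+\cos\Theta_1)$. Invariance of $\cX$ means that $R_X=0$.
\end{proof}

\begin{rem}[Comparison with previous bounds]\label{rem:compare}
Write $\kappa=\kappa(\cX,\cY)$. In the proof of \cite[Theorem 4.3]{ZK}, Zhu and Knyazev use \eqref{eq:BKL} to obtain
\[
|\la(C)-\la(D)|\prec_w\sqrt\kappa\ s\big((CT-TD)T^{-1}\big)\,,
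\]
where $C,D$ are the two Rayleigh quotients and $T$ is the matrix of inner products of the two bases. They then pass to a product of singular values, and arrive at \eqref{eq:MSZ} with an extra factor $\sqrt\kappa$. The proof in \cite{MSZ} removes that factor from the final inequality by a different route, which avoids the displayed one. Theorem \ref{thm:two} with $N_2=0$ replaces $\sqrt\kappa$ by $g(\kappa)$ in the displayed inequality itself. Section \ref{sec:opt} shows that there the factor cannot be removed.

By item 2 of Theorem \ref{thm:classical}, $s(QR_Y)\prec_w s(P_\cX R_Y)/\cos\Theta(\cX,\cY)$, and similarly for $Q^*R_X$. So \eqref{eq:ritz} is never worse than \eqref{eq:MSZ} by more than the factor $g(\kappa)$, and it does lose this factor in some cases. It can also be better by the factor $\kappa/g(\kappa)$; see Example \ref{ex:two}. The two bounds are thus complementary. The a priori bounds of \cite{MSZ2} use the spectral spread of $A$ instead of residuals, and address a different question.
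\end{rem}

\subsection{Applications: spectral variation of diagonalizable matrices}\label{sec:appl}

We now use Theorem \ref{thm:key} with a general $S$.

\begin{theorem}\label{thm:sym}
Let $1\le\kappa_1\le\kappa_2$, $Z_1\in\cD_k(\kappa_1)$ and $Z_2\in\cD_k(\kappa_2)$. Then
\[
|\la(Z_1)-\la(Z_2)|\prec_w\kappa_1\,g(\kappa_2/\kappa_1)\,s(Z_1-Z_2)\,.
\]
If $\kappa_2/\kappa_1\le\kappa_*$, the constant is the harmonic mean $2\kappa_1\kappa_2/(\kappa_1+\kappa_2)$.
\end{theorem}
\begin{proof}
Write $Z_1=SCS^{-1}$ and $Z_2=S_2D_2S_2^{-1}$ with $C,D_2\in\cH(k)$, $\cond(S)\le\kappa_1$ and $\cond(S_2)\le\kappa_2$. Let $S^{-1}S_2=TU$ with $T$ positive definite and $U$ unitary, and put $D=UD_2U^*$. Then $Z_2=(ST)D(ST)^{-1}$ and $\cond(ST)=\cond(S_2)\le\kappa_2$. Hence
\[
CT-TD=\big(S^{-1}(Z_1-Z_2)S\big)\,T\,.
\]
Lemma \ref{lem:lyap} with $N_2=0$ and Theorem \ref{thm:key} give the result.
\end{proof}

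If one of the matrices is self-adjoint, the other need not have real spectrum.

\begin{corollary}\label{cor:complex}
Let $C\in\cH(k)$ and $Z=V\diag(z_1,\dots,z_k)V^{-1}$, where $z=(z_i)\in\C^k$ is ordered by non-increasing real parts. Then
\[
|\la(C)-z|\prec_w\big(2g(\cond(V))+1\big)\,s(C-Z)\,.
\]
\end{corollary}
\begin{proof}
Put $N=C-Z$ and $\Lambda=\diag(z)$. In a basis that triangularizes $Z$ unitarily, the diagonal of $\im Z=-\im N$ consists of the imaginary parts of the $z_i$. So $s(\im\Lambda)\prec_w s(N)$ by items 1 and 4 of Theorem \ref{thm:classical}. Since
\[
CV-V\re\Lambda=NV+V(\ii\im\Lambda)\,,
\]
Theorem \ref{thm:two} gives $|\la(C)-\la(\re\Lambda)|\prec_w2g(\cond(V))\,s(N)$. Adding the bounds for the real and imaginary parts finishes the proof.
\end{proof}

\begin{rem}
Kahan \cite{Kahan75} proved a spectral norm bound of this kind for arbitrary $Z$, with a constant of order $\log k$. In Corollary \ref{cor:complex} the constant is independent of $k$, has order $\log\log\cond(V)$, and serves for all unitarily invariant norms.
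\end{rem}

\subsection{Optimality of the constants}\label{sec:opt}

\begin{definition}
Let $\Gamma(\kappa_1,\kappa_2)$ be the least $\Gamma$ such that $|\la(Z_1)-\la(Z_2)|\prec_w\Gamma\,s(Z_1-Z_2)$ for all $k$, all $Z_1\in\cD_k(\kappa_1)$ and all $Z_2\in\cD_k(\kappa_2)$. Let $\gamma(\kappa)$ be the least $\gamma$ such that \eqref{eq:question} holds, in all dimensions, whenever $\kappa(\cX,\cY)\le\kappa$. Both functions are non-decreasing in each argument.
\end{definition}

\begin{theorem}\label{thm:opt}
Let $\kappa\ge1$ and $t\ge1$.
\begin{enumerate}
\item We have $\Gamma(t,\kappa t)\ge2\kappa t/(1+\kappa)$, with equality if $\kappa\le\kappa_*$.
\item If $\kappa>\kappa_*$, the inequality in item 1 is strict for all sufficiently large $t$.
\item We have $\ell(\kappa)-1\le\Gamma(t,\kappa t)/t\le\ell(\kappa)+2$.
\item We have $\gamma(\kappa)=2\kappa/(1+\kappa)$ if $\kappa\le\kappa_*$, and $\ell(\kappa)-1\le\gamma(\kappa)\le\ell(\kappa)+2$ for all $\kappa$. This remains true if $\cX$ is required to be $A$-invariant.
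\item If $\kappa\ge32^2$, there is an instance of Setting \ref{set} with $\cX$ invariant, $\kappa(\cX,\cY)\le\kappa$, $QR_Y\neq0$ and
\[
|\la_1(\rho(X))-\la_1(\rho(Y))|\ge(\ell(\kappa)-3)\,\|QR_Y\|\,.
\]
\end{enumerate}
\end{theorem}

The proof comes after four examples. The first three belong to a single family. Let $k$ be even, and let $\mu_1,\dots,\mu_k$ be distinct nonzero points of $(-1,1)$ that form a set symmetric about $0$. Put
\[
B(z)=\prod_{i=1}^k\frac{z-\mu_i}{1-\mu_iz}\,,\qquad w_i=|B'(\mu_i)|^{-1/2},\qquad\delta=\prod_{i=1}^k|\mu_i|\,,
\]
and define the matrices
\begin{equation}\label{eq:family}
D=\diag(\mu_1,\dots,\mu_k),\qquad C=D^{-1},\qquad T=\Big(\frac{w_iw_j}{1-\mu_i\mu_j}\Big)_{i,j}
\end{equation}
and the numbers
\[
\alpha=\delta\sum_i\frac{w_i^2}{\mu_i^2}\,,\qquad\beta=\frac1\delta\sum_iw_i^2\,,\qquad\sigma=\sum_i\Big(\frac1{|\mu_i|}-|\mu_i|\Big)\,.
\]

\begin{proposition}\label{prop:family}
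With this notation and $w=(w_i)\in\R^k$, the following hold.
\begin{enumerate}
\item $T$ is positive definite and $\|T^{-1}\|=\|T\|$.
\item $CT-TD=(Cw)w^*$, $\ s(C-TDT^{-1})=(\alpha,0,\dots,0)$ and $\sum_i|\la_i(C)-\la_i(D)|=\sigma$.
\item There are invertible matrices $S_t$, depending continuously on $t\ge1$, such that
\[
\cond(S_t)=t,\qquad\lim_{t\to\infty}\frac{\cond(S_tT)}t=\frac\beta\alpha\,,\qquad\Gamma\big(t,\cond(S_tT)\big)\ge\frac{t\sigma}\alpha\,.
\]
In particular, $\Gamma(t,t\cond(T))\ge t\sigma/\alpha$ for all $t\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Section \ref{sec:app}.
\end{proof}

The next lemma turns such examples into examples of Ritz values.

\begin{lemma}\label{lem:real}
Let $C\in\cH(k)$ and $Z\in\cD_k(\kappa)$. There is an instance of Setting \ref{set} with $d=2k$, $\cX$ invariant and $\kappa(\cX,\cY)\le\kappa$, such that
\[
\rho(Y)=C,\qquad\la(\rho(X))=\la(Z),\qquad s(QR_Y)=s(C-Z)\,.
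\]
\end{lemma}
\begin{proof}
By the polar decomposition, $Z=TDT^{-1}$ with $D\in\cH(k)$, $T$ positive definite and $\cond(T)\le\kappa$. Scale $T$ so that $\|T\|<1$, and put $L=(I-T^2)^{1/2}$ and
\[
X=\begin{pmatrix}I\\0\end{pmatrix},\qquad Y=\begin{pmatrix}T\\L\end{pmatrix},\qquad
A=\begin{pmatrix}D&0\\0&L^{-1}(C-TDT)L^{-1}\end{pmatrix}.
\]
Then $Y^*X=T$, $\rho(X)=D$, $\rho(Y)=C$ and $R_X=0$. In \eqref{eq:split} we get $N_2=0$ and $N_1=C-Z$.
\end{proof}

\begin{exa}[The harmonic mean]\label{ex:two}
Let $\kappa>1$, $m=\kappa^{-1/2}$ and $\mu=(m,-m)$. Then $w_1^2=w_2^2=(1-m^4)/2m$, and the eigenvalues of $T$ are $1/m$ and $m$. Hence
\[
\cond(T)=\kappa,\qquad\alpha=\frac{1-m^4}m\,,\qquad\sigma=\frac{2(1-m^2)}m\,,\qquad\frac\sigma\alpha=\frac{2\kappa}{1+\kappa}\,.
\]
Proposition \ref{prop:family} gives $\Gamma(t,\kappa t)\ge2\kappa t/(1+\kappa)$ for all $t\ge1$.

Now realize this example by Lemma \ref{lem:real}, using a multiple of the same $T$. The right side of \eqref{eq:MSZ} is then $s(T^{-1})\,s(CT-TD)=(\kappa\alpha,0)$, while that of \eqref{eq:ritz} is $(g(\kappa)\alpha,0)$. For $\kappa\le\kappa_*$ the new bound gives the sum of the two changes exactly, and \eqref{eq:MSZ} overestimates this sum by the factor $(1+\kappa)/2$.
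\end{exa}

\begin{exa}[The threshold]\label{ex:four}
Let $\mu=(m,-m,n,-n)$ with $0<m<n<1$. Write $p=m^2$, $q=n^2=1-\varepsilon$ and $G=(1-pq)/(q-p)$. Then
\[
\delta=pq,\qquad|B'(\pm m)|=\frac{2m}{(1-p^2)G}\,,\qquad|B'(\pm n)|=\frac{2n}{(1-q^2)G}\,,
\]
and therefore
\[
\alpha=pqG\Big(\frac{1-p^2}{m^3}+\frac{1-q^2}{n^3}\Big),\quad
\beta=\frac G{pq}\Big(\frac{1-p^2}m+\frac{1-q^2}n\Big),\quad
\sigma=\frac{2(1-p)}m+\frac{2(1-q)}n\,.
\]
These expressions are smooth in $(m,\varepsilon)$ near $\varepsilon=0$, and so is
\[
F(m,\varepsilon)=\frac\sigma2\Big(\frac1\alpha+\frac1\beta\Big)\,.
\]
At $\varepsilon=0$ we have $\beta/\alpha=1/p$, $F=1$ and
\[
\partial_\varepsilon\log\alpha=\frac{2p(1+m+p)}{1-p^2}\,,\qquad
\partial_\varepsilon\log\beta=\frac{2(1+m+p)}{1-p^2}\,,\qquad
\partial_\varepsilon\log\sigma=\frac m{1-p}\,.
\]
The weights of $1/\alpha$ and $1/\beta$ in their sum are $1/(1+p)$ and $p/(1+p)$. So, with $\omega=m+1/m$,
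\[
\partial_\varepsilon F(m,0)=\frac m{1-p}-\frac{4p(1+m+p)}{(1+p)(1-p^2)}=\frac{m\,(\omega^2-4\omega-4)}{(1-p)\,\omega^2}\,.
\]
By \eqref{eq:omega}, this is positive exactly when $m^{-2}>\kappa_*$.

Fix $\kappa>\kappa_*$. Choose a compact interval of positive values of $m$ that has $\kappa^{-1/2}$ in its interior and on which $m^{-2}>\kappa_*$. For small $\varepsilon>0$ we have $F>1$ on the whole interval, and $\beta/\alpha-\kappa$ has opposite signs at its endpoints. Hence we can choose $m$ and $\varepsilon$ with $\beta/\alpha=\kappa$ and $F>1$. That is,
\begin{equation}\label{eq:four}
\frac\beta\alpha=\kappa\qquad\text{and}\qquad\frac\sigma\alpha>\frac{2\kappa}{1+\kappa}\,.
\end{equation}
\end{exa}

\begin{exa}[The double logarithm]\label{ex:cheb}
Let $k$ be even and let $\mu_j=\cos\theta_j$ with $\theta_j=(2j-1)\pi/2k$. These are the zeros of the monic Chebyshev polynomial $P(\cos\theta)=2^{1-k}\cos k\theta$. We have
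\[
\delta=|P(0)|=2^{1-k},\qquad|P'(\mu_j)|=\frac{k\delta}{\sin\theta_j}\ge k\delta,\qquad\sum_j\mu_j^{-2}=-\frac{P''(0)}{P(0)}=k^2\,.
\]
Moreover $w_j^2=\Pi_j/|P'(\mu_j)|$, where
\[
\Pi_j=\prod_l(1-\mu_l\mu_j)=\prod_{\mu_l>0}(1-\mu_l^2\mu_j^2)\le1-\mu_j^4\le\min\{1,\,2(1-\mu_j^2)\}\,.
\]
It follows that $\alpha\le k^{-1}\sum_j\mu_j^{-2}=k$ and $\|T\|\le\tr T\le2/\delta=2^k$. Thus $\cond(T)\le4^k$.

The numbers $|\mu_j|$ are the numbers $\sin((2l-1)\pi/2k)$ with $1\le l\le k/2$, each taken twice. Hence
\[
\frac\sigma\alpha\ge\frac\sigma k\ge\frac4\pi\sum_{l=1}^{k/2}\frac1{2l-1}-1\ge\frac4\pi\Big(1+\frac12\log\frac{k+1}3\Big)-1=\frac2\pi\log\frac{e^2(k+1)}3-1\,.
\]
Given $\kappa\ge4^4$, take the largest even $k$ with $4^k\le\kappa$. Then $k\ge4$, so that
\[
2+\log\kappa<2+(k+2)\log4\le e^2(k+1)/3\,.
\]
Proposition \ref{prop:family} now gives $\Gamma(t,\kappa t)\ge t\,(\ell(\kappa)-1)$ for all $t\ge1$.
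\end{exa}

\begin{exa}[The spectral norm]\label{ex:kahan}
As in Kahan's example \cite{Kahan73}, let $K$ be the strictly upper triangular $k\times k$ matrix with entries $K_{ij}=2/(\pi(j-i))$ for $j>i$. Hilbert's inequality states that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. So $\|\im K\|\le1$. Testing on the constant vector gives
\[
\la_1(\re K)\ge\frac2{\pi k}\sum_{l=1}^{k-1}\frac{k-l}l\ge\frac2\pi\big(\log(k+1)-1\big)\,.
\]
Put $D=\diag(1/k,2/k,\dots,1)$, $Z=D+K$ and $C=D+\re K$. Then $\|C-Z\|\le1$ and
\[
\la_1(C)-\la_1(Z)\ge\frac2\pi\big(\log(k+1)-1\big)-1\,.
\]

Write $Z=VDV^{-1}$ with $V$ upper triangular with unit diagonal. The $j$th column of $V$ satisfies
\[
V_{ij}=\frac k{j-i}\sum_{i<l\le j}K_{il}V_{lj}\qquad(i<j)\,.
\]
Since $|K_{il}|\le1$, the sum of the moduli of its entries is at most $\prod_{l=1}^{k-1}(1+k/l)=\binom{2k-1}{k-1}\le4^{k-1}$. The rows of $V^{-1}$ are left eigenvectors of $Z$, and the analogous recursion gives the same bound for them. Hence $\cond(V)\le k\,16^{k-1}\le32^k$.

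Given $\kappa\ge32^2$, take the largest $k$ with $32^k\le\kappa$. Then $k\ge2$, $Z\in\cD_k(\kappa)$ and $2+\log\kappa\le4.2\,(k+1)$. Therefore $\la_1(C)-\la_1(Z)\ge\ell(\kappa)-3$.
\end{exa}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Theorems \ref{thm:ritz} and \ref{thm:sym} give all the upper bounds.

For $\kappa>1$, the lower bound in item 1 is Example \ref{ex:two}. For $\kappa=1$ and $t>1$, it follows from $\Gamma(t,t)\ge\Gamma(t/\kappa',t)\ge2t/(1+\kappa')$ as $\kappa'\downarrow1$. Scalars show that $\Gamma(1,1)\ge1$.

For item 2, take $\mu$ as in \eqref{eq:four} and put $\tau(t)=\max\{t,\cond(S_tT)/\kappa\}$. By Proposition \ref{prop:family}, $\tau$ is continuous and $\tau(t)/t\to1$. For all large $t$,
\[
\Gamma\big(\tau(t),\kappa\tau(t)\big)\ge\frac{t\sigma}\alpha>\frac{2\kappa}{1+\kappa}\,\tau(t)\,.
\]
This proves item 2, because $\tau$ takes all sufficiently large values.

The lower bound in item 3 is Example \ref{ex:cheb} if $\kappa\ge4^4$. For smaller $\kappa$ we have $\ell(\kappa)-1<1$, and it follows from item 1.

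Lemma \ref{lem:real} shows that $\gamma(\kappa)\ge\Gamma(1,\kappa)$, even when $\cX$ is required to be invariant. So item 4 follows from items 1 and 3. Item 5 follows from Example \ref{ex:kahan} and Lemma \ref{lem:real}.
\end{proof}

\begin{rem}\label{rem:frob}
The lower bounds in items 1--4 come from the trace norm, and a particular norm may admit a smaller constant. For the Frobenius norm, if $\kappa(\cX,\cY)\le\kappa$, then
\[
\|\la(\rho(X))-\la(\rho(Y))\|_2\le\frac{\sqrt{2(1+\kappa^2)}}{1+\kappa}\,\big(\|QR_Y\|_2+\|Q^*R_X\|_2\big)\,.
\]
Indeed, in Lemma \ref{lem:lyap} we have $(C-D)_{ij}=(t_jN_{ij}+t_i\overline{N_{ji}})/(t_i+t_j)$. By the Cauchy--Schwarz inequality,
\[
|(C-D)_{ij}|^2\le\frac{1+\kappa^2}{(1+\kappa)^2}\,\big(|N_{ij}|^2+|N_{ji}|^2\big)\,.
\]
We sum over $i,j$ and argue as in Theorems \ref{thm:two} and \ref{thm:ritz}. The constant is attained for every $\kappa$: apply Lemma \ref{lem:real} to $C=(1+\kappa+\kappa^2)E$ and $Z=\kappa\,TET^{-1}$, where $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $T=\diag(\kappa,1)$. As $\kappa\to\infty$ it increases to the constant $\sqrt2$ of \cite{Kahan75}.
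\end{rem}

\begin{rem}
Item 2 of Theorem \ref{thm:opt} concerns large $t$. We do not claim that $\kappa_*$ is also the exact threshold for $\Gamma(1,\kappa)$ or for $\gamma(\kappa)$.
\end{rem}

\section{Appendix}\label{sec:app}

We first list the known results used in the paper. The first is in \cite{Bhatia}.

\begin{theorem}\label{thm:classical}
Let $M,N\in\cM_k(\C)$ and $C,D\in\cH(k)$. Then:
\begin{enumerate}
\item $s(M+N)\prec_w s(M)+s(N)$; in particular $s(\re N)\prec_w s(N)$ and $s(\im N)\prec_w s(N)$;
\item $s(MN)\prec_w s(M)\,s(N)$;
\item $|\la(C)-\la(D)|\prec_w s(C-D)$;
\item $(|N_{11}|,\dots,|N_{kk}|)\prec_w s(N)$.
\end{enumerate}
\end{theorem}

The second is a special case of the inequality of Ando, Horn and Johnson.

\begin{theorem}[\cite{AHJ}]\label{thm:AHJ}
Let $u_1,\dots,u_k,v_1,\dots,v_k$ be vectors in a Hilbert space, each of squared norm at most $c$, and let $M_{ij}=\langle u_i,v_j\rangle$. Then $s(M\circ N)\prec_w c\,s(N)$ for every $N\in\cM_k(\C)$.
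\end{theorem}

We also need the Fourier transform of the hyperbolic secant, in the form
\begin{equation}\label{eq:sech}
\frac{2\sqrt x}{1+x}=\int_\R x^{\ii\tau}\,d\nu(\tau)\quad(x>0),\qquad d\nu(\tau)=\frac{d\tau}{\cosh\pi\tau}\,.
\end{equation}
The case $x=1$ shows that $\nu$ is a probability measure. We now give the two postponed proofs.

\begin{proof}[Proof of Theorem \ref{thm:key}]
Put $\kappa=\kappa_2/\kappa_1$ and $r=\sqrt\kappa$, and fix a unitarily invariant norm $\ui\cdot$. By Remark \ref{rem:fan} it suffices to prove that
\[
\ui{\Psi_T(S^{-1}NS)}\le\kappa_1\,g(\kappa)\,\ui N\,.
\]
We may assume that $T=\diag(t_1,\dots,t_k)$.

\medskip\noindent\emph{Step 1: weights.}
Multiplying $S$ or $T$ by a positive number does not change $\Psi_T(S^{-1}NS)$. Scaling first $S$ and then $T$, we may assume that
\[
\|S\|=\|S^{-1}\|\le\sqrt{\kappa_1}\,,\qquad\|ST\|=\|T^{-1}S^{-1}\|\le\sqrt{\kappa_2}=r\sqrt{\kappa_1}\,.
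\]
For $0\le a\le1$ and $x>0$, let $h_a(x)=(1-a+ax^2/r^2)^{1/2}$. Then
\[
Sh_a(T)^2S^*=(1-a)\,SS^*+ar^{-2}\,(ST)(ST)^*\le\kappa_1I\,.
\]
In the same way $(S^{-1})^*h_a(T^{-1})^2S^{-1}\le\kappa_1I$. Thus
\begin{equation}\label{eq:weights}
\|Sh_a(T)\|\le\sqrt{\kappa_1}\,,\qquad\|h_a(T^{-1})S^{-1}\|\le\sqrt{\kappa_1}\,.
\end{equation}

\medskip\noindent\emph{Step 2: the bound $2\kappa/(1+\kappa)$ for $\kappa\le\kappa_*$.}
Let $h=h_a$ with $a=1/(1+r^2)$, so that
\[
h(x)^2=\frac{r^4+x^2}{r^2(1+r^2)}\,.
\]
Put $N'=h(T^{-1})S^{-1}NSh(T)$. By \eqref{eq:weights}, $\ui{N'}\le\kappa_1\ui N$. By \eqref{eq:Psi},
\[
\Psi_T(S^{-1}NS)=M\circ N',\qquad M_{ij}=\frac{2x_iy_j}{(1+x_iy_j)\,h(x_i)\,h(y_j)}\,,\quad x_i=\frac1{t_i}\,,\quad y_j=t_j\,.
\]
We construct vectors as in Theorem \ref{thm:AHJ}, with $c=2r^2/(1+r^2)$.

For $x>0$ and $\tau\in\R$ define
\[
f(x)=\frac{\sqrt{1+r^2}\;x}{1+rx}\,,\qquad b(x)=\frac{x-r}{1+rx}\,,\qquad\varphi_x(\tau)=b(x)\sqrt{x/2}\;x^{\ii\tau}\,.
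\]
The identity $(1+rx)(1+ry)+(x-r)(y-r)=(1+r^2)(1+xy)$ and \eqref{eq:sech} give
\[
\frac{xy}{1+xy}=f(x)f(y)-b(x)b(y)\,\frac{xy}{1+xy}=f(x)f(y)-\int_\R\varphi_x\,\varphi_y\,d\nu\,.
\]
Hence $M_{ij}=\langle u_i,v_j\rangle$ in $\C\oplus L^2(\nu)$, where
\[
u_i=\frac{\sqrt2}{h(x_i)}\,\big(f(x_i),\,\varphi_{x_i}\big),\qquad v_j=\frac{\sqrt2}{h(y_j)}\,\big(f(y_j),\,-\overline{\varphi_{y_j}}\big)\,.
\]
These vectors have squared norm at most $c$ provided that, for all $x>0$,
\begin{equation}\label{eq:budget}
f(x)^2+\frac x2\,b(x)^2\le\frac c2\,h(x)^2=\frac{r^4+x^2}{(1+r^2)^2}\,.
\end{equation}
Subtract the left side from the right side and multiply by $(1+r^2)^2(1+rx)^2$. With $\omega=r+1/r$, the result is
\begin{align*}
&(r^4+x^2)(1+rx)^2-(1+r^2)^3x^2-\tfrac12(1+r^2)^2x(x-r)^2\\
&\qquad=(x-r)^2\Big[r^2x^2+2r(1+r^2)x+r^2-\tfrac12(1+r^2)^2x\Big]\\
&\qquad=r^2(x-r)^2\Big[(x-1)^2+\frac x2\,(4+4\omega-\omega^2)\Big]\,.
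\end{align*}
By \eqref{eq:omega}, this is non-negative when $\kappa\le\kappa_*$. So \eqref{eq:budget} holds, and Theorem \ref{thm:AHJ} gives
\[
\ui{M\circ N'}\le\frac{2\kappa}{1+\kappa}\,\kappa_1\ui N\,.
\]

\medskip\noindent\emph{Step 3: the bound $\ell(\kappa)+2$ for every $\kappa$.}
The weighted arithmetic--geometric mean inequality gives $x^a\le r^ah_a(x)$. So \eqref{eq:weights} implies that
\begin{equation}\label{eq:strip}
\ui{T^{-\zeta}S^{-1}NST^\zeta}\le\kappa_1\,\kappa^{a}\,\ui N\qquad\text{if }a=\operatorname{Re}\zeta\in[0,1]\,.
\end{equation}
Let $0<\varepsilon<1/2$. Let $\mathcal C$ be the path that runs up the imaginary axis, except that it passes to the right of $0$ along the semicircle $|\zeta|=\varepsilon$. For $x>0$,
\[
\frac{2x}{1+x}=\frac1\ii\int_{\operatorname{Re}\zeta=1/2}\frac{x^\zeta\,d\zeta}{\sin\pi\zeta}=\frac1\ii\int_{\mathcal C}\frac{x^\zeta\,d\zeta}{\sin\pi\zeta}\,.
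\]
The first equality is \eqref{eq:sech}. The second holds because the integrand has no pole between the two paths and decays exponentially there. Taking $x=t_j/t_i$ in \eqref{eq:Psi}, we obtain
\[
\Psi_T(S^{-1}NS)=\frac1\ii\int_{\mathcal C}T^{-\zeta}S^{-1}NST^\zeta\,\frac{d\zeta}{\sin\pi\zeta}\,.
\]
On the semicircle, $|\sin\pi\zeta|\ge\sin\pi\varepsilon$ by the product formula for the sine. Hence \eqref{eq:strip} shows that $\ui{\Psi_T(S^{-1}NS)}$ is at most $\kappa_1\ui N$ times
\begin{equation}\label{eq:contour}
2\int_\varepsilon^\infty\frac{d\tau}{\sinh\pi\tau}+\frac{\pi\varepsilon}{\sin\pi\varepsilon}\,\kappa^\varepsilon
=\frac2\pi\log\coth\frac{\pi\varepsilon}2+\frac{\pi\varepsilon}{\sin\pi\varepsilon}\,\kappa^\varepsilon\,.
\end{equation}
Choose $\varepsilon=y/\pi$, where $y=2/(2+\log\kappa)\in(0,1]$. Then
\[
\coth\frac y2\le\frac2y+\frac y6\le\frac{13}{12}\,(2+\log\kappa),\qquad
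\frac y{\sin y}\le1+\frac{y^2}5\le e^{2y/\pi},\qquad\kappa^\varepsilon=e^{2(1-y)/\pi}\,.
\]
So \eqref{eq:contour} is at most $\ell(\kappa)+\frac2\pi\log\frac{13}{12}+e^{2/\pi}<\ell(\kappa)+2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:family}]
Let $J$ be the diagonal matrix of the signs of the real numbers $B'(\mu_i)$, so that $J_{ll}w_l^2=1/B'(\mu_l)$. We begin with the classical inversion of the Cauchy matrix $T$. We use the residue theorem on the unit circle, the substitution $z\mapsto1/z$, and the identity $B(1/z)=1/B(z)$. They give
\[
\frac{(TJT)_{ij}}{w_iw_j}=\frac1{2\pi\ii}\oint\frac{dz}{B(z)(1-\mu_iz)(1-\mu_jz)}=\frac1{2\pi\ii}\oint\frac{B(z)\,dz}{(z-\mu_i)(z-\mu_j)}\,.
\]
The last expression is $0$ if $i\ne j$ and $B'(\mu_i)$ if $i=j$. Hence $TJT=J$, that is, $T^{-1}=JTJ$. Also, $T=\sum_{l\ge0}(D^lw)(D^lw)^*$ is positive semi-definite. This proves item 1.

The same computation gives
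\[
\frac{(TJw)_i}{w_i}=\frac1{2\pi\ii}\oint\frac{dz}{B(z)(1-\mu_iz)}=\frac1{2\pi\ii}\oint\frac{B(z)\,dz}{z(z-\mu_i)}=-\frac{B(0)}{\mu_i}\,.
\]
Put $u=Cw$ and $\eta=-B(0)$, so that $|\eta|=\delta$, $\alpha=\delta\|u\|^2$ and $TJw=\eta u$. Together with $T^{-1}=JTJ$, the last identity yields
\begin{equation}\label{eq:vectors}
T^{-1}w=\eta Ju,\qquad T^{-1}u=\eta^{-1}Jw,\qquad TJu=\eta^{-1}w\,.
\end{equation}
From $T-DTD=ww^*$ we get $CT-TD=uw^*$. Therefore
\[
N:=C-TDT^{-1}=\eta\,u\,(Ju)^*\,,
\]
and $s(N)=(\alpha,0,\dots,0)$. Each of $C$ and $D$ has $k/2$ positive and $k/2$ negative eigenvalues. Those of $C$ have modulus larger than $1$, and those of $D$ have modulus smaller than $1$. Hence
\[
\sum_i|\la_i(C)-\la_i(D)|=\sum_i\big(|\la_i(C)|-|\la_i(D)|\big)=\sigma\,.
\]
This proves item 2.

By the symmetry of the $\mu_i$ we have $\tr N=\tr C-\tr D=0$, so $u$ is orthogonal to $Ju$. Let $S_t$ be the positive definite matrix that equals $t^{-1/2}$ on $\C u$, $t^{1/2}$ on $\C Ju$, and $1$ on the orthogonal complement of these two lines. Then $\cond(S_t)=t$ and $S_tNS_t^{-1}=N/t$. The matrices
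\[
Z_1=S_tCS_t^{-1},\qquad Z_2=(S_tT)D(S_tT)^{-1}
\]
satisfy $\|Z_1-Z_2\|_1=\alpha/t$ and $\sum_i|\la_i(Z_1)-\la_i(Z_2)|=\sigma$. Hence $\Gamma(t,\cond(S_tT))\ge t\sigma/\alpha$. The last assertion of item 3 follows because $\cond(S_tT)\le t\cond(T)$.

Finally, as $t\to\infty$, the matrices $t^{-1/2}S_t$ and $t^{-1/2}S_t^{-1}$ tend to the orthogonal projections onto $\C Ju$ and $\C u$, respectively. By \eqref{eq:vectors},
\[
\frac{\cond(S_tT)}t\longrightarrow\frac{\|TJu\|}{\|u\|}\cdot\frac{\|T^{-1}u\|}{\|u\|}=\frac{\|w\|^2}{\delta^2\|u\|^2}=\frac\beta\alpha\,.\qedhere
\]
\end{proof}

\end{document}
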